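# The Exact Price of Gradient Equilibrium in Online Learning: A Nonlinear Multiplier Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deployed predictors are increasingly asked to meet long-run guarantees on arbitrary data, such as a prescribed coverage rate or zero average bias. These guarantees are instances of gradient equilibrium, which requires the running sum of loss gradients to stay small. Gradient descent keeps this sum within a budget $B$ at an extra loss of order $T/B$ over $T$ rounds. However, it has not been known whether this price is necessary. This work determines the minimax price, including its leading constant, throughout the range $1\ll B\ll\sqrt T$. For Lipschitz losses with a restoring margin, the price is of order $T/(B\log B)$, with or without convexity. Randomization is essential, since deterministic learners pay order $T/B$ on convex losses and order $T$ on non-convex losses. For strongly convex losses the price falls to order $T/B^2$. One algorithm, named NoMEq, attains all of these bounds in every dimension and respects the budget on every sample path. A variant reaches gradient equilibrium for all Lipschitz losses that are bounded below, which no deterministic learner can do.

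## I. Introduction

Machine learning models often run for long periods on data that no statistical model describes. Their users care about accuracy, and also about properties that can be audited from the record of predictions. A prediction set should miss at its advertised rate, and a forecast should not be persistently too high for any group.

Angelopoulos, Jordan and Tibshirani [1] unified such properties as *gradient equilibrium*: the average of the loss gradients at the played decisions tends to zero. They showed that equilibrium and vanishing regret do not imply each other. They also showed that gradient descent reaches equilibrium when the losses are *restorative*, meaning that distant gradients point outward. With a restoring margin and stepsize $\eta$, the gradient sum stays $O(1/\eta)$ at all times, while the regret on convex losses is $O(1/\eta+\eta T)$ [2]. A budget $B$ on the gradient sum therefore costs order $T/B$.

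The same mechanism underlies online conformal prediction [3], [4], [5]. Recent works derive coverage from regret guarantees [6], [7], [8], study equilibrium under additional constraints [9], or trade miscoverage against interval length [10]. To our knowledge, none improves on the price $T/B$ for small budgets or shows it to be necessary. General methods for long-term constraints [11], [12] do not decide the question either. They need convex constraints and a feasible benchmark. Here the constraint function is the gradient itself, and the benchmark may violate the constraint.

In this work, we settle the question. A learner corrects an arbitrary base predictor while keeping the gradient sum within $B$ in every round. Table I gives the least extra loss that it can guarantee. Gradient descent attains the deterministic convex entry, so it is optimal there. Randomization improves on it by a factor $\log B$ and makes convexity unnecessary. Curvature improves on it by a factor of order $B$.

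**Table I.** Minimax extra loss, up to a factor $1+o(1)$, as $B\to\infty$ and $B^2/T\to0$. The constants are defined in Section V. The upper bounds hold in every dimension, and the lower bounds already hold in dimension one.

| Losses | Deterministic learners | Randomized learners |
|---|---|---|
| General | $\dfrac{L^2D}{L+\gamma}\,T$ | $\dfrac{L^2D}{2}\cdot\dfrac{T}{B\log B}$ |
| Convex | $\dfrac{L^2D}{2}\cdot\dfrac{T}{B}$ | $\dfrac{L^2D}{2}\cdot\dfrac{T}{B\log B}$ |
| Strongly convex | $\dfrac{\pi^2\sigma^4}{8\mu}\cdot\dfrac{T}{B^2}$ | $\dfrac{\pi^2\sigma^4}{8\mu}\cdot\dfrac{T}{B^2}$ |

Several ingredients have earlier sources. Confining a signed cumulative violation through a two-sided restoring condition appears in [1], [3], [12]. Nonlinear corrections of a base predictor, including a tangent-shaped one, were used for coverage in [4]. Our randomized step uses a truncated form of the exponential scaling identity of Zhang and Cutkosky [13]. Inverse-square costs of confining a random walk are known in queueing [14], [15] and calibration [16], and the cosine behind our constant $\pi^2$ is familiar from bounded-mean estimation [17]. Theorem 4 uses an exponential potential as in parameter-free learning [18].

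Section II formulates the problem, and Section III presents the algorithm. Section IV describes two applications. Section V states the upper and lower bounds, which are proved in the appendices.

## II. Problem Formulation

In round $t$, a base decision $x_t\in\mathbb R^d$ is announced. It may come from a fixed model or from any online algorithm. An adversary selects a loss $\ell_t:\mathbb R^d\to\mathbb R$ with a gradient field $\nabla\ell_t$. The learner selects an offset $u_t\in\mathbb R^d$ and plays $\theta_t=x_t+u_t$, after which $\ell_t$ is revealed. The adversary knows the algorithm and all earlier rounds, but not the random draw of the current round.

We center the loss at the base decision and write

$$f_t(u)=\ell_t(x_t+u)-\ell_t(x_t),\qquad G_t(u)=\nabla\ell_t(x_t+u).$$

Let $g_t=G_t(u_t)$ and $Z_t=g_1+\dots+g_t$, with $Z_0=0$. Norms are Euclidean and logarithms are natural.

The instantaneous condition $g_t=0$ cannot be enforced, because the loss is unknown when the learner acts. Gradient equilibrium is its long-term relaxation $Z_t/t\to0$, in which errors of opposite signs cancel. We study the quantitative problem

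$$\min\ \mathbb E\sum_{t=1}^T f_t(u_t)\qquad\text{s.t.}\quad \|Z_t\|\le B\ \text{ for all }t\le T.\tag{1}$$

The constraint must hold almost surely against every admissible adversary.

## III. Method

In round $t$, let $z=\|Z_{t-1}\|$ and $v_t=-Z_{t-1}/z$. If $z=0$, let $v_t$ be any unit vector. We use offsets $u_t=rv_t$ with $r\ge0$, and define

$$\varphi(r)=f_t(rv_t),\qquad \dot\varphi(r)=\langle G_t(rv_t),v_t\rangle .$$

We attach the multiplier $-\lambda(z)v_t$ to the constraint $G_t(u)=0$, where the function $\lambda$ is called the *profile*. Along the ray, the Lagrangian of round $t$ is

$$\mathcal L_t(r)=\varphi(r)-\lambda(z)\dot\varphi(r).\tag{2}$$

The learner can make (2) nonpositive without knowing $\varphi$. For a convex loss it can take $r=\lambda(z)$. For an arbitrary loss it can draw $r$ from the exponential distribution with mean $\lambda(z)$, which makes (2) vanish in expectation.

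The remaining cost per round is proportional to the slope of $\lambda$. The profile should thus be as flat as possible, while still taking the learner to the distance $D$ at which gradients are restoring. An exponential draw reaches that distance often enough when its mean is only about $D/\log B$. Under strong convexity, (2) is strictly negative and pays for a slope that grows like $\lambda^2$.

Algorithm 1 combines these rules. The input $L$ is a bound on the gradients.

**Algorithm 1: Nonlinear Multiplier Equilibration (NoMEq)**

Input: budget $B$, constants $D$ and $L$, profile $\lambda$, and a mode. For $t=1,2,\dots$:

1. Observe $x_t$ and compute $z$ and $v_t$.
2. In deterministic mode, set $s_t=1$. In randomized mode, draw $s_t\sim\mathrm{Exp}(1)$ independently.
3. If $z\ge B-L$, set $r_t=D$. Otherwise set $r_t=\min\{s_t\lambda(z),D\}$.
4. Play $\theta_t=x_t+r_tv_t$ and observe $g_t$.
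5. Update $Z_t=Z_{t-1}+g_t$.

The algorithm uses one gradient per round and does not need to know $T$.

## IV. Practical Applications

### A. Online Conformal Prediction

The learner announces a threshold $\theta_t$, and its prediction set misses if the score $y_t\in[0,1]$ exceeds $\theta_t$. For a target miss rate $\alpha\in(0,1)$, thresholds are evaluated by the pinball loss

$$\ell_t(\theta)=\alpha(\theta-y_t)_++(1-\alpha)(y_t-\theta)_+ .$$

Its subgradient is $g_t=\alpha-\mathbf 1\{y_t>\theta_t\}$. The constraint in (1) therefore says that the number of misses is always within $B$ of $\alpha t$. For base thresholds in $[0,1]$, Assumptions 1–4 below hold with $D=2$, $L=\max\{\alpha,1-\alpha\}$ and $\gamma=\min\{\alpha,1-\alpha\}$.

### B. Debiasing a Forecaster

Let the base forecast $x_t$ and the outcome $y_t$ lie in the unit ball, and let $\ell_t(\theta)=\frac12\|\theta-y_t\|^2$. Then $Z_t=\sum_{i\le t}(\theta_i-y_i)$ is the cumulative bias. Assumption 5 holds with $\sigma=2$ and $\mu=\beta=1$.

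For disjoint demographic groups, one copy of NoMEq can be run per group. Every group then has cumulative bias at most $B$. The bound on the total extra loss does not depend on the number of groups, because the bound in Theorem 2 is proportional to the number of rounds.

## V. Performance Analysis

### A. Performance Metrics

The violation, the extra loss and the regret are

$$\mathcal V_T=\max_{t\le T}\|Z_t\|,\qquad \mathcal E_T=\sum_{t=1}^Tf_t(u_t),\qquad \mathcal R_T=\sum_{t=1}^T\ell_t(\theta_t)-\inf_\theta\sum_{t=1}^T\ell_t(\theta).$$

The regret equals $\mathcal E_T$ plus the regret of the base decisions. The same is true for any other benchmark, including a dynamic one.

For a class of losses, call a learner *feasible* if it satisfies the constraint in (1). The *price of equilibrium* is

$$\mathcal P_T^{\rm rand}(B)=\inf_{\text{feasible learners}}\ \sup_{\text{adversaries}}\ \mathbb E\,\mathcal E_T .$$

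Restricting the infimum to deterministic learners defines $\mathcal P_T^{\rm det}(B)$.

### B. Performance Bounds

Each of the following conditions, when imposed, holds for every $t$.

*Assumption 1:* The field $G_t$ is measurable, and $f_t(rv)=\int_0^r\langle G_t(\zeta v),v\rangle\,d\zeta$ for all $r\ge0$ and all unit vectors $v$.

*Assumption 2:* $\|G_t(u)\|\le L$ whenever $\|u\|\le D$.

*Assumption 3:* $\langle G_t(Dv),v\rangle\ge\gamma>0$ for all unit vectors $v$.

*Assumption 4:* The function $f_t$ is convex, and $G_t$ is a measurable selection of its subgradients.

*Assumption 5:* Assumption 4 holds, $f_t$ is $\mu$-strongly convex, and $\|G_t(u)\|\le\sigma+\beta\|u\|$ for all $u$, where $\beta\ge\mu>0$ and $\sigma>0$.

Assumption 1 holds for continuously differentiable losses and follows from Assumption 4. Assumption 3 is a restorative condition in the sense of [1], centered at the base decision. For $d=1$ it is a two-sided Slater condition, as in [12].

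The *general* class is defined by Assumptions 1–3, and the *convex* class by Assumptions 1–4. For these classes we rescale so that $L=D=1$. The budget becomes $b=B/L$, the margin becomes $\kappa=\gamma/L\le1$, and losses are measured in units of $LD$.

The *strongly convex* class is defined by Assumption 5. For it we rescale so that $\sigma=\mu=1$. Then $b=B/\sigma$, the constant $\beta$ becomes $\rho=\beta/\mu$, and losses are measured in units of $\sigma^2/\mu$. Strong convexity gives $\langle G_t(2v),v\rangle\ge2-\|G_t(0)\|\ge1$. Hence Assumptions 1–3 hold in these units with $D=2$, $L=1+2\rho$ and $\gamma=1$.

Theorems 1–3 and Proposition 1 are stated in the rescaled units. The first result needs no convexity.

**Theorem 1:** Under Assumptions 1–3, let $m\ge1$ satisfy $n:=b-2-me^m/\kappa^2>0$. Run Algorithm 1 in randomized mode with

$$\lambda(z)=\frac{z}{mn}+\frac{2\kappa e^{-m}}{m}(z-n-1)_+ .\tag{3}$$

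Then, for every $T$, we have $\mathcal V_T\le b$ on every sample path and

$$\mathbb E\,\mathcal E_T\le\frac{T}{2mn}.\tag{4}$$

*Proof: see Appendix A.*

For large $b$, take $m=\log b-2\log\log b$. Then $me^m\le b/\log b$, so the bound (4) equals $(1+o(1))T/(2b\log b)$.

**Theorem 2:** Under Assumption 5, let $a\in(0,1]$ and $c=e^{2aL}(1+\rho a)^2$. Suppose that $n:=b-L-2c/a^2>0$, and let $k=\pi/(2n)$. Run Algorithm 1 in deterministic mode with the profile defined by

$$\lambda(0)=0,\qquad c\,\lambda'(z)=\min\{c^2k^2+\lambda(z)^2,\ a^2\}.\tag{5}$$

Then, for every $T$ and every loss sequence, $\mathcal V_T\le b$ and

$$\mathcal E_T\le\frac{\pi^2c^2}{8n^2}\,T.\tag{6}$$

*Proof: see Appendix B.*

The profile (5) equals $ck\tan(kz)$ until its slope reaches $a^2/c$, and is linear afterwards. With $a=b^{-1/3}$, the bound (6) equals $(1+O(b^{-1/3}))\pi^2T/(8b^2)$.

Gradient descent with a constant stepsize $\eta\in(0,2)$ cannot match this rate. On the losses $f_t(u)=u^2/2+\xi_tu$, it plays $u_t=-\eta Z_{t-1}$, so $Z_t=(1-\eta)Z_{t-1}+\xi_t$. If $\xi_t\equiv1$, then $Z_t\to1/\eta$, so feasibility at all horizons forces $\eta\ge1/b$. If the $\xi_t$ are independent fair signs, the expected extra loss per round tends to $\eta/(4-2\eta)\ge1/(4b)$.

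Two simple profiles give the remaining upper bounds. The second is gradient descent with lazy projection, whose analysis is standard and is included for completeness.

**Proposition 1:** Under Assumptions 1–3, let $b\ge1+1/(2\kappa)$. Algorithm 1 is feasible, and in deterministic mode it satisfies the following bounds.

(a) If $\lambda\equiv0$, then $\mathcal E_T\le T/\big(1+\kappa-\frac1{2(b-1)}\big)$.

(b) If Assumption 4 holds and $\lambda(z)=z/(b-1)$, then $\mathcal E_T\le T/(2(b-1))$.

*Proof: see Appendix C.*

We next turn to lower bounds. They allow the learner to use offsets of any size.

**Theorem 3:** Let $d=1$ and $b\ge1$.

(a) For the convex class and every $m>0$,
$$\mathcal P_T^{\rm rand}\ge\frac1m\left(\frac{T-b^2}{2b}-\frac{T}{\sinh m}\right).$$

(b) For the convex class, $\mathcal P_T^{\rm det}\ge(T-b^2)/(2b)$.

(c) For the general class, $\mathcal P_T^{\rm det}\ge(T-b)/(1+\kappa)$, even if all losses are continuously differentiable.

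(d) For the strongly convex class and every $h>0$, let $k=\frac{\pi}{2(b+h)}$ and $\tau=e^{-2/h}k^{-2}\sin^2k$. Then
$$\mathcal P_T^{\rm rand}\ge\tfrac12\tau^2k^2T-\log(1+b/h).$$

*Proof: see Appendix D.*

Together, these results give the price exactly to first order.

**Corollary 1:** Fix the constants of the class, and let $B\to\infty$ with $B^2/T\to0$. For $d=1$, each price equals the corresponding entry of Table I times $1+o(1)$. The same upper bounds hold uniformly in $d$.

They also determine the best regret that is compatible with a given budget.

**Corollary 2:** There is a constant $B_0$ such that the following holds for all $B\ge B_0$ and $T\ge2$. Both $B_0$ and the implied constants depend only on $\alpha$, $L$, $D_0$ and $\gamma_0$, where these apply.

(a) In online conformal prediction, the minimax expected regret of feasible learners is $\Theta(\sqrt T+T/(B\log B))$. For deterministic learners it is $\Theta(\sqrt T+T/B)$.

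(b) The same two rates hold for convex $L$-Lipschitz losses that satisfy $\langle\nabla\ell_t(\theta),\theta\rangle\ge\gamma_0\|\theta\|$ whenever $\|\theta\|\ge D_0$, where $0<\gamma_0\le L$ and $D_0>0$.

(c) In forecast debiasing, the minimax expected regret is $\Theta(\log T+T/B^2)$, with or without randomization.

In (b) and (c), the upper bounds hold in every dimension and the lower bounds hold for $d=1$.

*Proof of Corollaries 1 and 2: see Appendix E.*

For example, a forecaster with $O(\sqrt T)$ regret can keep its cumulative bias within order $T^{1/4}$ at all times, and no smaller order is possible.

Growing budgets need no new argument. Fix $0<\omega<1/2$ and restart Algorithm 1 on epochs of length $2^j$, with budgets proportional to $2^{\omega j}$. Summing over epochs gives $\|Z_t\|=O(t^\omega)$ for all $t$. The expected extra loss is $O(t^{1-\omega}/\log t)$ for the general class and $O(t^{1-2\omega})$ for the strongly convex class. Both rates are optimal by Corollary 1, since such a guarantee implies $\mathcal V_T=O(T^\omega)$.

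Finally, for budgets slightly above $\sqrt T$, the restoring margin can be dropped.

**Theorem 4:** Suppose that Assumption 1 holds, and that $\|G_t(u)\|\le L$ and $f_t(u)\ge-M$ for all $u$ and $t$. Fix $\varepsilon>0$ and $0<B\le LT$, and let $\eta=B/(2L^2T)$. In randomized mode, replace step 3 of Algorithm 1 by

$$r_t=s_t\lambda_t(z),\qquad\lambda_t(z)=\varepsilon\eta\,e^{-\eta^2L^2t}\sinh(\eta z).$$

Then $\mathbb E\,\mathcal E_t\le\varepsilon$ for all $t\le T$, and

$$\Pr(\mathcal V_T>B)\le2\Big(1+\frac{MT}{\varepsilon}\Big)\exp\Big(-\frac{B^2}{4L^2T}\Big).$$

For $d=1$ and $M>0$, every deterministic learner can be forced to have $Z_T=LT$ on this class. Every randomized learner can be forced to have $\mathbb E|Z_T|=\Omega(L\sqrt T)$.

*Proof: see Appendix F.*

Thus constant expected extra loss is compatible with $\mathcal V_T=O(\sqrt{T\log T})$ with high probability, without convexity or any restorative condition. For pinball losses, related coverage guarantees are derived from parameter-free regret bounds in [7], [8].

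## VI. Conclusion

This paper determined how much loss an online learner must give up to stay near gradient equilibrium at all times. Gradient descent is optimal among deterministic learners on the convex class, but both randomization and curvature allow strictly better trade-offs. A nonlinear multiplier attains the optimal leading constant in every case, and gives the optimal regret rates for conformal prediction and forecast debiasing. We have not determined whether the factor $\sqrt{\log T}$ in Theorem 4 is necessary at constant extra loss.

## References

[1] A. N. Angelopoulos, M. I. Jordan, and R. J. Tibshirani, "Gradient equilibrium in online learning: Theory and applications," arXiv:2501.08330, 2025.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[3] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," in *NeurIPS*, 2021.

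[4] A. N. Angelopoulos, E. Candès, and R. J. Tibshirani, "Conformal PID control for time series prediction," in *NeurIPS*, 2023.

[5] A. N. Angelopoulos, R. F. Barber, and S. Bates, "Online conformal prediction with decaying step sizes," in *ICML*, 2024.

[6] R. Ramalingam, S. Kiyani, and A. Roth, "The relationship between no-regret learning and online conformal prediction," in *ICML*, 2025.

[7] B. Bharti, A. Pal, J. Teneggi, and J. Sulam, "Parameter-free and group conditional online conformal prediction," arXiv:2606.00419, 2026.

[8] T. Liu, E. Dobriban, and F. Orabona, "A black-box reduction from regret to multi-level coverage," arXiv:2611.12059, 2026.

[9] K. Zhang, L. Zhang, Y. Pang, Y. Wen, Z. Deng, and Y. Han, "Constrained gradient equilibrium: Approachability under locally constrained adversaries," arXiv:2610.33985, 2026.

[10] V. Srinivas, "Online conformal prediction with efficiency guarantees," arXiv preprint, 2025.

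[11] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *Journal of Machine Learning Research*, vol. 13, 2012.

[12] R. Du, D. Muthirayan, P. P. Khargonekar, and Y. Shen, "Long-term fairness for real-time decision making: A constrained online optimization approach," arXiv:2401.02552, 2024.

[13] Q. Zhang and A. Cutkosky, "Random scaling and momentum for non-smooth non-convex optimization," in *ICML*, 2024.

[14] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Transactions on Information Theory*, vol. 48, no. 5, 2002.

[15] Z. Yang, S. M. Varma, and L. Ying, "Near-optimal regret-queue length tradeoff in online learning for two-sided markets," arXiv:2510.14097, 2025.

[16] M. Qiao and L. Zheng, "On the distance from calibration in sequential prediction," in *COLT*, 2024.

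[17] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Annals of Statistics*, vol. 9, no. 6, 1981.

[18] H. B. McMahan and F. Orabona, "Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations," in *COLT*, 2014.

[19] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## Appendix A: Proof of Theorem 1

The upper bounds rest on three lemmas, which are proved in Appendices G–I. Throughout, $z=\|Z_{t-1}\|$. We write $\mathbb E_t$ for the expectation over $s_t$, conditional on the past and on the current base decision and loss.

**Lemma 1:** Under Assumptions 2 and 3, suppose that $B-L\ge L^2/(2\gamma)$. For any nonnegative profile and either mode, Algorithm 1 satisfies $\|Z_t\|\le B$ for all $t$. In every round with $z\ge B-L$, it also satisfies $\|Z_t\|\le z-\gamma+L^2/(2z)$.

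**Lemma 2:** Let $\lambda$ be convex and nondecreasing on $[0,\infty)$, with $\lambda(0)=0$ and right derivative $\lambda'$. Let $\Phi(Z)=\int_0^{\|Z\|}\lambda(\zeta)\,d\zeta$. If $u_t=r_tv_t$ and $\|g_t\|\le L$, then

$$f_t(u_t)+\Phi(Z_t)-\Phi(Z_{t-1})\le\mathcal L_t(r_t)+\tfrac12\lambda'(z+L)\|g_t\|^2.\tag{7}$$

**Lemma 3:** Under Assumptions 1 and 2, let $w>0$, $s\sim\mathrm{Exp}(1)$ and $r=\min\{ws,D\}$. Then

$$\mathbb E[\varphi(r)-w\dot\varphi(r)]=-we^{-D/w}\dot\varphi(D).\tag{8}$$

If $G_t$ is bounded on $\mathbb R^d$ and $r=ws$, the left-hand side is zero.

We now prove the theorem, with $L=D=1$. Since $b-1>me^m/\kappa^2>1/(2\kappa)$, Lemma 1 gives $\mathcal V_T\le b$.

Let $K=2\kappa e^{-m}/m$, and note that $K\le2$. The profile (3) satisfies the conditions of Lemma 2. Its right derivative is $1/(mn)$ on $[0,n+1)$ and $1/(mn)+K$ afterwards. We bound the conditional expectation of the right-hand side of (7) in three cases.

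*Case 1: $z<n$.* Here $\lambda'(z+1)=1/(mn)$. If $z>0$, Lemma 3 and Assumption 3 give $\mathbb E_t\mathcal L_t(r_t)\le0$. If $z=0$, then $r_t=0$ and $\mathcal L_t(r_t)=0$.

*Case 2: $n\le z<b-1$.* Here $\lambda(z)\ge1/m$. Since $w\mapsto we^{-1/w}$ is increasing, Lemma 3 and Assumption 3 give

$$\mathbb E_t\mathcal L_t(r_t)\le-\kappa e^{-m}/m=-K/2.$$

*Case 3: $z\ge b-1$.* Here $r_t=1$ and $\lambda(z)\ge K(b-2-n)=2/\kappa$. Assumptions 1–3 give $\varphi(1)\le1$ and $\dot\varphi(1)\ge\kappa$. Hence $\mathcal L_t(r_t)\le1-2\le-K/2$.

In all three cases,

$$\mathbb E_t\big[f_t(u_t)+\Phi(Z_t)-\Phi(Z_{t-1})\big]\le\frac1{2mn}.$$

Summing over $t$ and using $\Phi(Z_T)\ge0=\Phi(Z_0)$ proves (4). ∎

## Appendix B: Proof of Theorem 2

Recall that $D=2$, $\gamma=1$ and $L=1+2\rho$. Since $c\ge e^{2aL}\ge a^2L^2$, we have $b-L>2c/a^2\ge L^2/2$. Lemma 1 therefore gives $\mathcal V_T\le b$.

*Step 1: Properties of the profile.* The solution of (5) is increasing and has a nondecreasing derivative, so Lemma 2 applies. It reaches the value $2$ at the point

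$$\int_0^2\frac{c\,dw}{\min\{c^2k^2+w^2,a^2\}}\le\int_0^\infty\frac{c\,dw}{c^2k^2+w^2}+\frac{2c}{a^2}=\frac{\pi}{2k}+\frac{2c}{a^2}=b-L.$$

Consequently the algorithm plays $r:=r_t=\min\{\lambda(z),2\}$ in every round.

Where the first term of the minimum in (5) is the smaller one, we have $\lambda\le a$ and $(\log\lambda')'=2\lambda/c\le2a$. Afterwards $\lambda'$ is constant. It follows that

$$\lambda'(z+L)\le e^{2aL}\lambda'(z).\tag{9}$$

*Step 2: The Lagrangian.* Strong convexity gives $0=\varphi(0)\ge\varphi(r)-r\dot\varphi(r)+r^2/2$. Either $\lambda(z)=r$, or $\lambda(z)>r=2$ and $\dot\varphi(r)\ge1$. In both cases

$$\mathcal L_t(r)\le\varphi(r)-r\dot\varphi(r)\le-r^2/2.\tag{10}$$

*Step 3: The second-order term.* We use (9) and $\|g_t\|\le1+\rho r$. If $r\le a$, then $\lambda(z)=r$ and

$$\lambda'(z+L)\|g_t\|^2\le c\,\lambda'(z)\le c^2k^2+r^2.$$

If $r>a$, then $1+\rho r\le(1+\rho a)r/a$, and so

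$$\lambda'(z+L)\|g_t\|^2\le c\,\lambda'(z)\,r^2/a^2\le r^2.$$

Together with (10), these bounds show that the right-hand side of (7) is at most $c^2k^2/2=\pi^2c^2/(8n^2)$. Summing over $t$ proves (6). ∎

## Appendix C: Proof of Proposition 1

Feasibility follows from Lemma 1.

(a) Let $N$ count the rounds with $z\ge b-1$. Each such round costs at most $1$ and, by Lemma 1, lowers $\|Z\|$ by at least $\kappa'=\kappa-\frac1{2(b-1)}\ge0$. Every other round costs nothing and raises $\|Z\|$ by at most $1$. Hence $0\le T-N-\kappa'N$, and $\mathcal E_T\le N\le T/(1+\kappa')$.

(b) Here $r_t=\min\{\lambda(z),1\}$ in every round. Convexity gives $\varphi(r_t)\le r_t\dot\varphi(r_t)$. If $\lambda(z)>r_t$, then $r_t=1$ and $\dot\varphi(r_t)>0$. Thus $\mathcal L_t(r_t)\le0$ in every round, and summing (7) proves the claim. ∎

## Appendix D: Proof of Theorem 3

Fix a feasible learner and take $x_t=0$ for all $t$. Whenever the adversary randomizes, its draw is independent of the learner's current draw, given the past.

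We prove (a) and (b) in a form that also covers pinball losses. Let $p,q>0$ satisfy $\max\{p,q\}=1$, and let $\nu=\min\{p,q\}$. Consider the losses

$$\ell_t(u)=p(u-y_t)_++q(y_t-u)_+,\tag{11}$$

with $G_t(u)=p$ if $y_t\le u$, and $G_t(u)=-q$ otherwise. When $p=q=1$ and $|y_t|<1$, they satisfy Assumptions 1–4 for every $\kappa\le1$. The theorem is this case, in which $\nu=1$.

Let $\bar g_t$ be the conditional mean of $g_t$ given the past and $u_t$. Since $g_t^2\ge\nu^2$ and $|Z_t|\le b$ for all $t$,

$$b^2\ge\mathbb EZ_T^2=\sum_{t=1}^T\mathbb E\big[g_t^2+2Z_{t-1}\bar g_t\big]\ge\nu^2T-2b\sum_{t=1}^T\mathbb E|\bar g_t|.\tag{12}$$

*Part (a).* Let $S(u)=\sinh(mu)/\sinh m$ on $[-1,1]$, and $S(u)=\operatorname{sign}(u)$ elsewhere. Draw the $y_t$ independently from the distribution on $[-1,1]$ with

$$\Pr(y_t\le u)=\frac{q+\nu S(u)}{p+q}\qquad(-1\le u<1).$$

This defines a distribution because $\nu\le p$ and $\nu\le q$. It has no atoms when $p=q=1$, so in that case $|y_t|<1$ almost surely.

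The mean gradient $H(u)=\mathbb EG_t(u)$ equals $\nu S(u)$ on $[-1,1)$. It equals $p$ for $u\ge1$ and $-q$ for $u<-1$. Thus $H$ has the sign of $S$, and $\nu|S|\le|H|\le|S|$. For every $u$,

$$\mathbb Ef_t(u)=\int_0^uH(\zeta)\,d\zeta\ge\nu\,\frac{\cosh(m\min\{|u|,1\})-1}{m\sinh m}\ge\frac\nu m\left(|H(u)|-\frac1{\sinh m}\right),$$

where the last step uses $\cosh\ge\sinh$. Since $\bar g_t=H(u_t)$, inequality (12) yields

$$\mathbb E\,\mathcal E_T\ge\frac\nu m\left(\frac{\nu^2T-b^2}{2b}-\frac T{\sinh m}\right).\tag{13}$$

*Part (b).* The learner is deterministic, so the adversary can compute $u_t$.

If $|u_t|<1$, it sets $y_t=-(1+|u_t|)/2$ with probability $q/(p+q)$, and $y_t=(1+|u_t|)/2$ otherwise. Then $\bar g_t=0$. The loss is linear between $0$ and $u_t$, so $f_t(u_t)=g_tu_t$ also has conditional mean zero.

If $|u_t|\ge1$, it sets $y_t=0$. Then $f_t(u_t)\ge\nu\ge\nu|\bar g_t|$.

In both cases the conditional mean of $f_t(u_t)$ is at least $\nu|\bar g_t|$. By (12),

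$$\mathbb E\,\mathcal E_T\ge\nu\,\frac{\nu^2T-b^2}{2b}.\tag{14}$$

*Part (c).* Fix $\delta\in(0,1)$. Knowing $u_t$, the adversary chooses a continuous function $G_t:\mathbb R\to[-1,1]$ that equals $-\kappa$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. It sets $f_t(u)=\int_0^uG_t(\zeta)\,d\zeta$. Any such choice satisfies Assumptions 1–3.

If $0\le u_t<1$, it takes $G_t=1$ on $[0,1]$. If $-1<u_t<0$, it lets $G_t$ decrease linearly from $1$ at $u_t$ to $-1$ at $0$. The remaining values are filled in linearly. In both cases $g_t=1$ and $f_t(u_t)\ge0$.

If $|u_t|\ge1$, it takes $G_t(u)=\operatorname{sign}(u)$ on $[-1,1]$, except on a set of length at most $\delta/2$. Then $g_t\ge-\kappa$ and $f_t(u_t)\ge1-\delta$.

Let $N$ count the rounds with $|u_t|\ge1$. Feasibility gives $b\ge Z_T\ge T-N-\kappa N$. Hence $\mathcal E_T\ge(1-\delta)(T-b)/(1+\kappa)$. Letting $\delta\to0$ proves (c).

*Part (d).* Let $f_t(u)=u^2/2+\xi_tu$, where the $\xi_t$ are independent fair signs. Assumption 5 holds, and $\mathbb E\,\mathcal E_T=\frac12\sum_t\mathbb Eu_t^2$. Put $Y_t=Z_{t-1}+u_t$, so that $Z_t=Y_t+\xi_t$. Both signs are possible, so feasibility forces $|Y_t|\le b-1$ almost surely.

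Let $\psi(z)=-\log\cos(kz)$ on $[-b,b]$. This function is convex and nonnegative, and $k^2e^{2\psi}=k^2+(\psi')^2$. Since $kb=\pi/2-kh$,

$$|\psi'|\le k\cot(kh)\le1/h,\qquad \psi\le-\log\sin(kh)\le\log(1+b/h).\tag{15}$$

The last inequality uses $\sin x\ge2x/\pi$ on $[0,\pi/2]$.

The identity $\cos(x+k)\cos(x-k)=\cos^2x-\sin^2k$ gives

$$\frac{\psi(Y_t+1)+\psi(Y_t-1)}2-\psi(Y_t)=-\frac12\log\big(1-e^{2\psi(Y_t)}\sin^2k\big)\ge\frac12e^{2\psi(Y_t)}\sin^2k.$$

By (15), $\psi(Y_t)\ge\psi(Z_t)-1/h$. Therefore

$$\mathbb E[\psi(Z_t)-\psi(Y_t)]\ge\frac\tau2\,\mathbb E\big[k^2+\psi'(Z_t)^2\big].\tag{16}$$

Convexity of $\psi$ also gives

$$\frac{u_t^2}2+\tau\big(\psi(Y_t)-\psi(Z_{t-1})\big)\ge\frac{u_t^2}2+\tau\psi'(Z_{t-1})u_t\ge-\frac{\tau^2}2\psi'(Z_{t-1})^2.\tag{17}$$

Add $\tau$ times (16) to the expectation of (17), and sum over $t$. The terms in $\psi$ and in $(\psi')^2$ telescope, and both vanish at $Z_0=0$. We obtain

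$$\mathbb E\,\mathcal E_T+\tau\,\mathbb E\psi(Z_T)\ge\frac{\tau^2k^2T}2+\frac{\tau^2}2\mathbb E\psi'(Z_T)^2.$$

The claim follows from $\tau\le1$ and (15). ∎

## Appendix E: Proof of Corollaries 1 and 2

*Corollary 1.* The upper bounds follow from Proposition 1 and from Theorems 1 and 2, with the parameters given after their statements.

In Theorem 3(a), choose $m$ with $\sinh m=b\log b$. Then $m=(1+o(1))\log b$, and the lower bound equals

$$\frac{T}{2bm}\left(1-\frac{b^2}T-\frac2{\log b}\right)=(1-o(1))\frac T{2b\log b}.$$

It also applies to the general class, which contains the convex class. Parts (b) and (c) match Proposition 1 directly.

In part (d), take $h=\delta b$ for a fixed $\delta>0$. Then $\tau\to1$, while $\log(1+b/h)$ is constant and $T/b^2\to\infty$. The lower bound is thus $(1-o(1))\pi^2T/(8(1+\delta)^2b^2)$. Letting $\delta\to0$ matches Theorem 2. Restoring the units gives Table I.

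*Corollary 2, upper bounds.* We use two standard facts. Projected gradient descent on a convex set of diameter $R$ has regret $O(LR\sqrt T)$ on every sequence of convex $L$-Lipschitz losses [2]. Predicting the running mean has regret $O(\log T)$ for squared loss on the unit ball [19, Sec. 3.2].

In (a), a best fixed threshold lies in $[0,1]$, and we use projected gradient descent on $[0,1]$ as the base. In (c) we use the running mean.

In (b), every loss increases along rays outside the ball of radius $D_0$, so a best fixed decision lies in that ball. We use projected gradient descent on it as the base. Take $D=4LD_0/\gamma_0$. For $\theta=x_t+Dv$ we have $\|\theta\|\ge D-D_0\ge D_0$, and hence

$$D\langle\nabla\ell_t(\theta),v\rangle\ge\gamma_0(D-D_0)-LD_0\ge\gamma_0D/2.$$

Thus Assumption 3 holds with $\gamma=\gamma_0/2$.

In each case, adding the base regret to the bound of Theorem 1, Proposition 1(b) or Theorem 2 gives the claim.

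*Corollary 2, lower bounds.* With a constant base decision, $\mathcal R_T\ge\mathcal E_T$. The losses (11) are rescaled pinball losses when $p:q=\alpha:(1-\alpha)$ and $[-1,1]$ is mapped onto $[0,1]$. With $p=q=1$, and rescaled by $L$ and $D_0$, they belong to the class in (b).

Suppose first that $b^2\le\nu^2T/2$. Then (13), with $\sinh m=8b/\nu^2$, gives $\mathbb E\mathcal R_T\ge\nu^3T/(8bm)=\Omega(T/(B\log B))$. For deterministic learners, (14) gives $\Omega(T/B)$. If instead $b^2>\nu^2T/2$, both terms are $O(\sqrt T)$.

For (a) and (b) it remains to show $\Omega(\sqrt T)$. In (11), draw the $y_t$ independently, equal to $-1/2$ with probability $q/(p+q)$ and to $1/2$ otherwise. The mean loss is minimized at $0$, so $\mathbb E\,\mathcal E_T\ge0$. On $[-1/2,1/2]$ the losses are linear, with independent, identically distributed, bounded and centered slopes $\xi_t\in\{p,-q\}$. Hence $\mathbb E\mathcal R_T\ge\frac12\mathbb E|\sum_t\xi_t|=\Omega(\sqrt T)$.

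For (c), the instance of Theorem 3(d) is squared loss with $y_t=-\xi_t$. Taking $h=b=B$ gives $\mathbb E\mathcal R_T\ge c_0T/B^2-\log2$ for an absolute constant $c_0>0$.

For the logarithmic term, draw $P$ uniformly from $[0,1]$. Given $P$, let the $y_t$ be independent signs that equal $1$ with probability $P$. The expected posterior variance of $P$ before round $t$ is $1/(6(t+1))$. Comparing with the fixed decision $2P-1$ gives

$$\mathbb E\mathcal R_T\ge\sum_{t=1}^T\frac1{3(t+1)}.$$

The larger of these two bounds is $\Omega(\log T+T/B^2)$. ∎

## Appendix F: Proof of Theorem 4

Let $\Psi_t=\varepsilon e^{-\eta^2L^2t}\cosh(\eta\|Z_t\|)$. In round $t$, apply Lemma 2 with the profile $\lambda_t$. The Lagrangian has conditional mean zero, by the last statement of Lemma 3 when $z>0$ and trivially when $z=0$. Using $\cosh(\eta z+\eta L)\le e^{\eta L}\cosh(\eta z)$, we obtain

$$\mathbb E_t[f_t(u_t)+\Psi_t]\le e^{-\eta^2L^2}\Big(1+\tfrac12\eta^2L^2e^{\eta L}\Big)\Psi_{t-1}\le\Psi_{t-1}.$$

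The last step uses $\eta L\le1/2$, which gives $e^{\eta L}<2$. All terms are integrable, because $\|Z_t\|\le LT$ and $|f_t(u_t)|\le Lr_t$.

Hence $\mathcal E_t+\Psi_t$ is a supermartingale that starts at $\varepsilon$. Since $\Psi_t\ge0$, this gives $\mathbb E\,\mathcal E_t\le\varepsilon$.

For $t\le T$, the process $W_t=\mathcal E_t+\Psi_t+MT$ is a supermartingale with $W_t\ge\Psi_t\ge0$. If $\|Z_t\|>B$, then

$$W_t\ge\frac\varepsilon2e^{\eta B-\eta^2L^2T}=\frac\varepsilon2e^{B^2/(4L^2T)}.$$

Ville's inequality, $\Pr(\max_{t\le T}W_t\ge w)\le W_0/w$, now gives the stated probability bound.

For the lower bounds, consider the losses $\ell_t(\theta)=\frac M2\sin(2L\theta/M+\phi_t)$, which satisfy the hypotheses. Against a deterministic learner, the choice $\phi_t=-2L\theta_t/M$ gives $g_t=L$ in every round. Against any learner, independent uniform phases make the $g_t$ independent and identically distributed, with mean zero, variance $L^2/2$ and $|g_t|\le L$. Hence $\mathbb E|Z_T|=\Omega(L\sqrt T)$. ∎

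## Appendix G: Proof of Lemma 1

All offsets have norm at most $D$, so $\|g_t\|\le L$. If $z<B-L$, then $\|Z_t\|<B$. Otherwise $u_t=Dv_t$, and Assumption 3 gives $\|Z_t\|^2\le z^2-2\gamma z+L^2$. Therefore

$$\|Z_t\|\le\frac{z^2+\|Z_t\|^2}{2z}\le z-\gamma+\frac{L^2}{2z}\le z,$$

where the last step uses $z\ge B-L\ge L^2/(2\gamma)$. Induction from $Z_0=0$ completes the proof. ∎

## Appendix H: Proof of Lemma 2

The function $\Phi$ is continuously differentiable, with $\nabla\Phi(Z)=\lambda(\|Z\|)Z/\|Z\|$ and $\nabla\Phi(0)=0$. Let $C=\lambda'(z+L)$. On $[0,z+L]$, the profile is $C$-Lipschitz and satisfies $0\le\lambda(\zeta)\le C\zeta$. For $\zeta_1,\zeta_2\in[0,z+L]$ and unit vectors $e_1,e_2$,

$$\begin{aligned}\|\lambda(\zeta_1)e_1-\lambda(\zeta_2)e_2\|^2&=(\lambda(\zeta_1)-\lambda(\zeta_2))^2+\lambda(\zeta_1)\lambda(\zeta_2)\|e_1-e_2\|^2\\&\le C^2\big((\zeta_1-\zeta_2)^2+\zeta_1\zeta_2\|e_1-e_2\|^2\big)\\&=C^2\|\zeta_1e_1-\zeta_2e_2\|^2.\end{aligned}$$

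Thus $\nabla\Phi$ is $C$-Lipschitz on the ball of radius $z+L$, which contains the segment from $Z_{t-1}$ to $Z_t$. Since $\nabla\Phi(Z_{t-1})=-\lambda(z)v_t$, it follows that

$$\Phi(Z_t)-\Phi(Z_{t-1})\le-\lambda(z)\dot\varphi(r_t)+\frac C2\|g_t\|^2.$$

Adding $f_t(u_t)=\varphi(r_t)$ gives (7). ∎

## Appendix I: Proof of Lemma 3

By Assumption 1 and Fubini's theorem,

$$\mathbb E\varphi(r)=\int_0^D\dot\varphi(\zeta)\Pr(ws>\zeta)\,d\zeta=\int_0^D\dot\varphi(\zeta)e^{-\zeta/w}\,d\zeta.$$

The variable $r$ has density $w^{-1}e^{-\zeta/w}$ on $(0,D)$ and an atom of mass $e^{-D/w}$ at $D$. Hence

$$w\,\mathbb E\dot\varphi(r)=\int_0^D\dot\varphi(\zeta)e^{-\zeta/w}\,d\zeta+we^{-D/w}\dot\varphi(D).$$

Subtracting gives (8). If $G_t$ is bounded and $r=ws$, both integrals extend over $(0,\infty)$ and there is no atom, so the difference is zero. ∎
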